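\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\begin{document}

\title{A Cascadic Multigrid Method of Arbitrary Order\\ for Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cascadic multigrid method is constructed for finite elements of any fixed
degree $p$. It computes a fixed number of Dirichlet eigenpairs of a symmetric
second order elliptic operator with smooth coefficients, in dimension $d=2,3$,
with $\mathcal O(N)$ work on $N$ elements. On every Lipschitz polygon with
suitably graded meshes, the errors are $\mathcal O(N^{-p/2})$ in the energy norm
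and $\mathcal O(N^{-p})$ for the eigenvalues. The usual cascadic analysis stops
at $p<d$, and for boundary value problems we show that there is a real barrier.
On the square, with $p\ge3$ and the usual increasing iteration numbers, the
cascadic conjugate gradient method needs work of order at least $N^{3p/(2p+2)}$
in the worst case. The new method also has optimal order in $L^2$ when
$p>(d+1)/(d-1)$. For boundary value problems and stable polynomial smoothers
scaled by the mass matrix, this threshold is sharp.
\end{abstract}

\section{Introduction}

A cascadic multigrid method passes once through a sequence of nested meshes,
from coarse to fine, and only smooths on each of them. Its theory goes back to
Bornemann and Deuflhard \cite{BD} and Shaidurov \cite{Sh}, and was extended to
re-entrant corners \cite{ST} and nonconforming elements \cite{SX,St}. Han and
Xie \cite{HX} combined it with the multilevel correction scheme of \cite{LX}.
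They computed a simple eigenvalue in linear work, using linear elements on a
convex domain. A cascadic power iteration for linear elements is studied in
\cite{UHXZ}.

This theory has two limits. The first concerns the degree $p$ of the elements.
Let $h_k=2^{-k}$ be the mesh parameter and $n$ the finest level. In the standard
analysis, $m$ smoothing steps reduce the error of size $h_k^p$ that arises on
level $k$ by a factor $m^{-\alpha}$, where $\alpha=1/2$ for classical smoothers
and $\alpha=1$ for conjugate gradients. Level $k$ therefore receives at least
$2^{p(n-k)/\alpha}$ steps, and the work is linear only if $p<\alpha d$. In the
plane this leaves only linear elements. The second limit concerns the norm.
Bornemann and Krause \cite{BK} showed that the method is not optimal in $L^2$
for linear elements, and indicated that higher degrees may behave differently.
Full multigrid with coarse grid corrections has neither limit.

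The aim of this paper is to remove the first limit and to locate the second.
We treat the Dirichlet problem with smooth coefficients and exactly integrated
matrices. Write $N$ for the number of elements on the finest level.
\begin{enumerate}
\item For every fixed $p$ and $M$, a cascadic method computes the first $M$
eigenpairs in $\mathcal O(N)$ work, with energy errors $\mathcal O(h_n^p)$ and
eigenvalue errors $\mathcal O(h_n^{2p})$ (Theorem \ref{thm:main}). The
iteration numbers grow like $2^{\zeta(n-k)}$, with any $\zeta\in(1,d)$ for every
$p$. Multiple eigenvalues are allowed. The result holds for suitably graded
meshes on every Lipschitz polygon or polyhedron, and for quasi-uniform meshes
under full regularity. One has $N\approx h_n^{-d}$, except on polyhedra whose
edges need strong grading.
\item If $p>(d+1)/(d-1)$, a suitable $\zeta$ also gives the optimal $L^2$ order
$h_n^{p+1}$ in linear work. This means $p\ge4$ for $d=2$ and $p\ge3$ for $d=3$.
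\item The usual method does not have the first property for boundary value
problems. On the square, for $p\ge3$ and with at least $n-k+1$ steps on level
$k$, cascadic conjugate gradients need work of order at least $N^{3p/(2p+2)}$
in the worst case (Theorem \ref{thm:diag}). As $p$ grows, the exponent tends to
$3/2$, the exponent of conjugate gradients on a single mesh.
\item For boundary value problems and stable polynomial smoothers scaled by the
mass matrix, the condition $p>(d+1)/(d-1)$ is necessary, and the cases of
equality fail (Theorem \ref{thm:L2}).
\end{enumerate}
To our knowledge, no cascadic method with the full order $h_n^p$ and linear
work was known for $p\ge d$, even for boundary value problems.

The method rests on the fact that the smooth part of a Galerkin error has size
$h^{2p}$. Diagonal smoothers lose this cancellation, because they separate
frequencies in the wrong scalar product. We scale the residual by a few Jacobi
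steps for a mass matrix whose weight matches the mesh grading. Then
$\mathcal O(m)$ smoothing steps gain the factor $m^{-p}$. For the eigenvalue
problem we also update the right-hand side $\lceil p/2\rceil$ times on each
level, and we omit the coarse space eigenvalue problems of \cite{HX}.

Several ingredients are classical. Convergence of order $2p$ in negative norms,
and its description by powers of the discrete solution operator, are found in
\cite{BS} and \cite[Chapter 5]{Th}. Improving an eigenfunction by source
problems is the idea of \cite{Sl,XZ}. Chebyshev-type smoothing polynomials are
used in \cite{BD,Sh}, diagonal scaling of mass matrices in \cite{Wa}, and a
separate treatment of the lower levels in \cite{SXH}.

Section 2 describes the discretization. Section 3 presents and analyzes the
method. Section 4 proves the two lower bounds, and the last section lists what
remains open.

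\section{Finite element method for eigenvalue problem}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain, and let
$\mathcal A\in C^\infty(\overline\Omega)^{d\times d}$ be symmetric and positive
definite. Put $V=H_0^1(\Omega)$ and
\[
a(u,v)=\int_\Omega\mathcal A\nabla u\cdot\nabla v\,dx,\qquad
b(u,v)=\int_\Omega uv\,dx,
\]
with norms $\|\cdot\|_a$ and $\|\cdot\|_b$. We seek $\lambda$ and
$0\ne u\in V$ with
\begin{equation}\label{eq:evp}
a(u,v)=\lambda b(u,v),\qquad\forall v\in V.
\end{equation}
The eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ are counted with multiplicity.

Fix $p\ge1$ and put $h_k=2^{-k}$. Let $V_0\subset V_1\subset\cdots\subset V$ be
the Lagrange spaces of degree $p$ on nested, conforming and uniformly
shape-regular simplicial meshes $\mathcal T_k$ with $N_k$ elements. The nodal
basis functions are denoted by $\varphi_z$, and $P_k$ is the $a$-orthogonal
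projection onto $V_k$. Arithmetic is exact, and each element integral is taken
to be exact and to cost $\mathcal O(1)$ operations.

The constants in $C$, $\lesssim$ and $\approx$ may depend on $\Omega$,
$\mathcal A$, $p$, the mesh family, the parameter $\zeta$ below, and the number
$M$ of wanted eigenpairs, hence also on the gaps between
$\lambda_1,\dots,\lambda_{M+1}$. They do not depend on the levels or on the
iteration numbers.

\begin{assumption}\label{ass}
There are continuously embedded Hilbert spaces
\[
X^p\subset\cdots\subset X^1\subset X^0=V\subset X^{-1}\subset L^2(\Omega),
\]
where $X^0$ has the scalar product $a$ and $X^{-1}$ has a scalar product
$c(v,w)=\int_\Omega\varrho\, vw\,dx$ with a weight $\varrho>0$. Define
$T,G:X^{-1}\to V$ by $a(Tf,v)=b(f,v)$ and $a(Gf,v)=c(f,v)$ for all $v\in V$.
We require:
\begin{itemize}
\item[(A1)] $T$ and $G$ are bounded from $X^{j-2}$ to $X^j$ for $1\le j\le p$.
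\item[(A2)] $\|v-P_kv\|_a\lesssim h_k^j\|v\|_{X^j}$ for $0\le j\le p$.
\item[(A3)] $\|v\|_c^2\approx h_k^2\sum_z a(\varphi_z,\varphi_z)v(z)^2$ on $V_k$,
and $N_k\lesssim2^{-d(n-k)}N_n$ for $k\le n$.
\end{itemize}
\end{assumption}

For quasi-uniform meshes of size $h_k$, take $c=b$ and let $X^j$ be the domain
of the power $(j+1)/2$ of the elliptic operator. Assumption \ref{ass} then holds
as soon as $X^j\subset H^{j+1}(\Omega)$ for $j\le p$. This is true for the
Laplacian on a box, by sine series. By elliptic regularity it is also true on
smooth domains, where the refined elements are mapped by the smooth maps of an
exactly fitted initial triangulation.

General polygons and polyhedra need graded meshes. Let $\Sigma$ be the set of
vertices if $d=2$, and the union of the closed edges if $d=3$. Choose a
regularized distance $r\le1$, smooth on $\overline\Omega\setminus\Sigma$, with
$r\approx\operatorname{dist}(\cdot,\Sigma)$ and
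$|\partial^\beta r|\le C_\beta r^{1-|\beta|}$. We use the following weighted
regularity theorem \cite{Ko,BNZ,BMNZ}. There is $\eta=\eta(\Omega,\mathcal A)>0$
such that, for $0\le s<\eta$ and every integer $j\ge1$, the solution $v\in V$ of
$-\nabla\cdot(\mathcal A\nabla v)=f$ satisfies
\begin{equation}\label{eq:reg}
\sum_{|\beta|\le j+1}\|r^{|\beta|-1-s}\partial^\beta v\|_b
\le C_{j,s}\sum_{|\beta|\le j-1}\|r^{|\beta|+1-s}\partial^\beta f\|_b .
\end{equation}
For the Laplacian on a polygon, $\eta$ is $\pi$ divided by the largest interior
angle. Choose $\mu\in(0,1]$ with $p\mu<\eta$, and let the element diameters
satisfy
\begin{equation}\label{eq:grading}
h_K\approx h_k\big(r(x)+h_k^{1/\mu}\big)^{1-\mu},\qquad x\in K\in\mathcal T_k .
\end{equation}
This is the standard algebraic grading; see \cite{BNZ} for a nested construction
on polygons.

\begin{lemma}\label{lem:graded}
Let $\Omega$ be a Lipschitz polygon or polyhedron, let $p\mu<\eta$, and let
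\eqref{eq:grading} hold. Then Assumption \ref{ass} holds with
$\varrho=r^{2\mu-2}$. Moreover $N_k\approx h_k^{-d}$ if $d=2$, or if $d=3$ and
$\mu>1/3$.
\end{lemma}

\begin{proof}
For $j\ge0$ let $X^j$ consist of all $v\in V$ for which
\[
\sum_{|\beta|\le j+1}\|r^{|\beta|-1-j\mu}\partial^\beta v\|_b^2<\infty .
\]
For $j=0$ this sum is equivalent to $\|v\|_a^2$, by Hardy's inequality. For
$j=-1$ it equals $\|v\|_c^2$. Property (A1) is \eqref{eq:reg} with $s=j\mu$,
applied to $f=r^{2\mu-2}g$ and to $f=g$, where $g\in X^{j-2}$.

For (A2), let $j\ge1$ and $\delta=h_k^{1/\mu}$. Let $\chi$ be a smooth function
of $r/\delta$ that equals $1$ for $r\le\delta$ and $0$ for $r\ge2\delta$. Then
$|\partial^\beta\chi|\lesssim r^{-|\beta|}$, so
\[
\|\chi v\|_a\lesssim\delta^{j\mu}\|v\|_{X^j}=h_k^j\|v\|_{X^j}.
\]
The function $w=(1-\chi)v$ belongs to $H^{j+1}(\Omega)\cap V$, and
$h_K\lesssim h_kr^{1-\mu}$ on its support. Its nodal interpolation error is
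therefore bounded in $\|\cdot\|_a$ by
\[
Ch_k^j\sum_{|\beta|=j+1}\|r^{j-j\mu}\partial^\beta w\|_b
\lesssim h_k^j\|v\|_{X^j}.
\]

For (A3), we have $\varrho\gtrsim h_k^2h_K^{-2}$ on $K$, with equivalence where
$r\ge\delta$. If $K$ meets $\{r<\delta\}$, then $h_K\approx\delta$. Since $\Sigma$
has codimension two and $\mu>0$, in this case
$\int_K\varrho\,dx\lesssim\delta^{d+2\mu-2}\approx h_k^2h_K^{d-2}$. In both cases
\[
\int_K\varrho\,v^2dx\approx h_k^2h_K^{d-2}\sum_{z\in K}v(z)^2,\qquad v\in V_k,
\]
and $a(\varphi_z,\varphi_z)\approx h_K^{d-2}$ for $z\in K$. The statements on
$N_k$ follow from
$N_k\approx h_k^{-d}\int_\Omega(r+h_k^{1/\mu})^{-d(1-\mu)}dx$.
\end{proof}

From now on Assumption \ref{ass} is in force. Every eigenfunction satisfies
$u=\lambda Tu$, so it belongs to $X^p$ by (A1). Let $\lambda_{i,k}$ be the
Galerkin eigenvalues in $V_k$. Fix $M$ with $\lambda_M<\lambda_{M+1}$, which can
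be arranged by increasing $M$. Let $E$ and $E_k$ be the spans of the first $M$
exact and discrete eigenfunctions.

\begin{lemma}[\cite{BO}]\label{lem:BO}
For large $k$ and $i\le M+1$, we have
$0\le\lambda_{i,k}-\lambda_i\lesssim h_k^{2p}$. The gap between $E_k$ and $E$ in
$\|\cdot\|_a$ tends to zero. For every solution $(\lambda,u)$ of \eqref{eq:evp}
and every $0\neq w\in V$,
\begin{equation}\label{eq:rayleigh}
\frac{a(w,w)}{b(w,w)}-\lambda=\frac{\|w-u\|_a^2-\lambda\|w-u\|_b^2}{\|w\|_b^2}.
\end{equation}
\end{lemma}

\section{Cascadic correction scheme of arbitrary order}

We first define the smoother. Functions in $V_k$ are identified with their nodal
vectors. Let $A_k$ and $C_k$ be the matrices of $a$ and $c$, and let $D_k$ be the
diagonal of $A_k$. By (A3) there are constants $\sigma,\tau>0$ and
$\kappa\in(0,1)$ such that
\[
I-\sigma h_k^{-2}D_k^{-1}C_k\qquad\text{and}\qquad B_k:=\tau h_k^2C_k^{-1}A_k
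\]
have their spectra in $[0,\kappa]$ and $(0,1]$, respectively. For an integer
$m\ge1$, let $\nu$ be the least integer with $\kappa^\nu\le(2m)^{-p-2}$, and put
\begin{equation}\label{eq:R}
R_k=\big(I-(I-\sigma h_k^{-2}D_k^{-1}C_k)^\nu\big)C_k^{-1}.
\end{equation}
Applying $R_k$ means doing $\nu\lesssim\log(2m)$ damped Jacobi steps for $C_k$,
starting from zero.

Put $J=\lceil p/2\rceil$, and let $F$ be the load vector of the problem
$a(\widehat w,v)=b(f,v)$, $v\in V_k$. We define
$w=\mathit{Smooth}(V_k,f,\xi,m)$ by starting from $w=\xi$ and doing $J$ times the
sweep
\begin{equation}\label{eq:sweep}
w\leftarrow w+\frac{\tau h_k^2}{\sin^2(i\pi/m)}R_k(F-A_kw),\qquad i=1,\dots,m-1 .
\end{equation}
This costs $\mathcal O(m\log(2m)N_k)$ operations. Its error operator is
$S_k=q_m(\widetilde B_k)$, where $\widetilde B_k=\tau h_k^2R_kA_k$ and
\[
q_m(\sin^2\theta)=\Big(\frac{\sin m\theta}{m\sin\theta}\Big)^{2J}.
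\]
As a power of the normalized Fej\'er kernel, $q_m(t)$ is a convex combination of
the Chebyshev polynomials $\mathsf T_j(1-2t)=\cos2j\theta$ with $j\le Jm$. For
$0\le t\le1$ and $0\le j\le2J$ we thus have
\begin{equation}\label{eq:q}
0\le t^{j/2}q_m(t)\le m^{-j},\qquad 0\le1-q_m(t)\le\min\{1,\,2J^2m^2t\}.
\end{equation}

Choose $\zeta\in(1,d)$ and an integer $\bar m\ge1$, and set
\begin{equation}\label{eq:mk}
m_k=\lceil\bar m\,2^{\zeta(n-k)}\rceil,\qquad \ell=\min\{k:\ m_kh_k\le1\}.
\end{equation}
For large $n$ we have $\ell<n$, $m_\ell h_\ell\approx1$ and
$h_\ell^{1+\zeta}\approx h_n^\zeta/\bar m$. The correction step is the smoothing
part of the step in \cite{HX}, with the smoother \eqref{eq:sweep}.

\begin{algorithm}\label{alg:one}
One Correction Step

Given $\widehat\lambda\in\mathbb R$ and $w\in V_k$, define
\[
\mathit{Correction}(V_k,\widehat\lambda,w)
=\mathit{Smooth}(V_k,\widehat\lambda w,w,m_k).
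\]
\end{algorithm}

\begin{algorithm}\label{alg:main}
Cascadic Multigrid Method of Degree $p$
\begin{enumerate}
\item Compute $E_{k_0}$ on a fixed coarse level $k_0$. Apply to it
$\mathcal O(\ell)$ steps of inverse iteration in $V_\ell$. Treat each source
problem by $\mathcal O(\ell/h_\ell)$ Chebyshev steps with Jacobi scaling and zero
initial value. Compute the $b$-orthonormal Ritz pairs
$(\widehat\lambda_i,u_i^\ell)$, $i=1,\dots,M$, of the resulting space.
\item For each $i$ and for $k=\ell+1,\dots,n$, obtain $u_i^k$ from $u_i^{k-1}$ by
applying $\mathit{Correction}(V_k,\widehat\lambda_i,\cdot)$ $J$ times.
\item Return $u_i^n$ and $\lambda_i^n=a(u_i^n,u_i^n)/b(u_i^n,u_i^n)$.
\end{enumerate}
\end{algorithm}

The level $k_0$ and the constants in Step 1 are fixed in the proof of Lemma
\ref{lem:start}. The algorithm never returns to a coarser mesh. Step 2 treats
the eigenpairs independently and uses no scalar products.

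\vspace{1ex}
To analyze the algorithm, we measure smoothness on level $k$ by the norms
\[
|v|_j=\inf\Big\{\sum_{i=0}^jh_k^i\|v_i\|_{X^i}:\ v=v_0+\dots+v_j\Big\},
\qquad v\in V,\quad 0\le j\le p .
\]
They decrease with $j$, and $|v|_0=\|v\|_a$. Errors are measured in the dual norm
\[
[e]_k=\sup_{0\ne v\in V}\frac{a(e,v)}{|v|_p}.
\]
Since $h_{k-1}=2h_k$, we have $[e]_{k-1}\approx[e]_k$. Write $T_k=P_kT$ and
$G_k=P_kG$.

\begin{lemma}\label{lem:K}
Let $Y$ be a product of $J$ operators from $\{T,G,T_k,G_k\}$. Then
\begin{equation}\label{eq:word}
|Yv|_p\lesssim h_k^p\|v\|_{X^{p-2J}},\qquad v\in V,
\end{equation}
where $p-2J\in\{0,-1\}$. For $e\in V$ and $u\in X^p$,
\begin{gather}
\|e\|_a+h_k^{-1}\|e\|_c+[T_ke]_k+h_k^{-p}\|T_k^Je\|_a\lesssim[e]_k,
\label{eq:dual}\\
[u-P_ku]_k\lesssim h_k^p\|u\|_{X^p}.\label{eq:galerkin}
\end{gather}
\end{lemma}

\begin{proof}
By (A2), $\|v-P_kv\|_a\lesssim|v|_j$, and hence $|P_kv|_j\lesssim|v|_j$. Together
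with (A1), this gives for $Z\in\{T,G,T_k,G_k\}$
\[
|Zv|_p\lesssim|v|_p,\qquad |Zv|_1\lesssim h_k\|v\|_c,\qquad
|Zv|_{j+2}\lesssim h_k^2|v|_j\quad(0\le j\le p-2).
\]
For even $p$, apply the third estimate $J$ times. For odd $p$, apply the second
once and the third $J-1$ times. This proves \eqref{eq:word}.

The four bounds in \eqref{eq:dual} follow from $|e|_p\le\|e\|_a$ and the
identities
\[
\|e\|_c^2=a(e,Ge),\qquad a(T_ke,v)=a(e,TP_kv),\qquad
a(T_k^Je,v)=a(e,TT_k^{J-1}P_kv).
\]
Finally, $a(u-P_ku,v)=a(u-P_ku,v-P_kv)\lesssim h_k^p\|u\|_{X^p}|v|_p$.
\end{proof}

The next lemma replaces the usual smoothing property. Its gain is $m^{-p}$
instead of $m^{-\alpha}$.

\begin{lemma}\label{lem:smooth}
Let $S_k^0=q_m(B_k)$. In both norms $\|\cdot\|_a$ and $\|\cdot\|_c$ on $V_k$,
\begin{equation}\label{eq:pert}
\|S_k^0\|\le1,\qquad\|S_k-S_k^0\|\lesssim m^{-p}.
\end{equation}
Moreover $\|S_k\|_a\le1$, and for $e\in V_k$ and $S\in\{S_k,S_k^0\}$,
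\begin{equation}\label{eq:smooth}
\|Se\|_a\lesssim m^{-p}[e]_k,\qquad \|Se\|_c\lesssim h_km^{1-p}[e]_k .
\end{equation}
\end{lemma}

\begin{proof}
The operator $L=C_k^{-1}A_k$ is self-adjoint for both $a$ and $c$. It is the
inverse of $G_k$ on $V_k$, and $\|v\|_a=\|L^{1/2}v\|_c$. So $\|S_k^0\|\le1$ in both
norms. For $w\in V_k$, write $S_k^0w=G_k^JL^JS_k^0w$. For either parity of $p$,
\eqref{eq:word} gives
\[
|S_k^0w|_p\lesssim h_k^p\|L^{(p+1)/2}S_k^0w\|_c .
\]
Using \eqref{eq:q} with $j=p$ and with $j=p-1$, we obtain
\[
|S_k^0w|_p\lesssim m^{-p}\|w\|_a,\qquad
|S_k^0G_kw|_p\lesssim h_km^{1-p}\|w\|_c .
\]
Since $a(S_k^0e,w)=a(e,S_k^0w)$ and $c(S_k^0e,w)=a(e,S_k^0G_kw)$, estimate
\eqref{eq:smooth} holds for $S_k^0$.

Put $\delta=\kappa^\nu\le1/2$. By \eqref{eq:R}, the matrix $R_k$ is symmetric and
$(1-\delta)C_k^{-1}\le R_k\le C_k^{-1}$. Hence $\widetilde B_k$ is self-adjoint
for $a$, has its spectrum in $(0,1]$, and satisfies
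$\|\widetilde B_k-B_k\|_a\le\delta$. In particular $\|S_k\|_a\le1$. The operator
$\widetilde B_k$ is also self-adjoint for the scalar product with matrix
$R_k^{-1}$, which lies between $c$ and $2c$. Furthermore,
\[
\|\widetilde B_k-B_k\|_c=\|(R_kC_k-I)B_k\|_c\le\delta .
\]
For $Y=I-2\widetilde B_k$ and $Z=I-2B_k$, the Chebyshev recurrence yields
\[
\mathsf T_j(Y)-\mathsf T_j(Z)=\mathsf U_{j-1}(Y)(Y-Z)
+2\sum_{i=1}^{j-1}\mathsf U_{j-1-i}(Y)(Y-Z)\mathsf T_i(Z),
\]
where the polynomials of the second kind satisfy $|\mathsf U_i|\le i+1$ on
$[-1,1]$. The right-hand side is $\mathcal O(j^2\delta)$ in both norms. Taking the
convex combination that defines $q_m$, we get
$\|S_k-S_k^0\|\lesssim m^2\delta\le m^{-p}$. Now \eqref{eq:smooth} for $S_k$
follows from \eqref{eq:dual}.
\end{proof}

From here on $m=m_k$ on level $k$. Algorithm \ref{alg:one} is the linear map
\begin{equation}\label{eq:W}
W_k=\widehat\lambda T_k+S_k(I-\widehat\lambda T_k)
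=S_k+\widehat\lambda(I-S_k)T_k .
\end{equation}

\begin{lemma}\label{lem:W}
Let $|\widehat\lambda|\lesssim1$ and $m_kh_k\le1$, and put
$\varepsilon_k=m_kh_k+m_k^{-p}$. In both norms $\|\cdot\|_a$ and $\|\cdot\|_c$ on
$V_k$,
\begin{equation}\label{eq:stab}
\|(I-S_k)T_k\|\lesssim\varepsilon_k,\qquad\|W_k\|\le1+C\varepsilon_k .
\end{equation}
Furthermore, \eqref{eq:smooth} holds with $S=W_k^J$.
\end{lemma}

\begin{proof}
By \eqref{eq:q}, $\|(I-S_k^0)w\|_c\lesssim m_kh_k\|w\|_a$. For $v,w\in V_k$ it
follows that
\[
a((I-S_k^0)T_kv,w)=b(v,(I-S_k^0)w)\lesssim m_kh_k\|v\|_c\|w\|_a .
\]
With $\|\cdot\|_c\lesssim\|\cdot\|_a$, \eqref{eq:pert} and \eqref{eq:W}, this
gives \eqref{eq:stab}. Next, telescoping shows that
\[
W_k^Je=(\widehat\lambda T_k)^Je+\sum_{i=0}^{J-1}W_k^{J-1-i}S_ke_i,\qquad
e_i=(I-\widehat\lambda T_k)(\widehat\lambda T_k)^ie .
\]
By \eqref{eq:dual} we have $[e_i]_k\lesssim[e]_k$, so \eqref{eq:smooth} and
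\eqref{eq:stab} bound the sum. By \eqref{eq:dual} again, the first term is
$\mathcal O(h_k^p[e]_k)$ in both norms. Finally
$h_k^p\le h_km_k^{1-p}\le m_k^{-p}$.
\end{proof}

\vspace{1ex}
We compare the iterates with an auxiliary sequence. For an eigenpair
$(\lambda,u)$ with $\lambda\le\lambda_M$ and $\|u\|_a\lesssim1$, define
\[
y_k=y_k(u)=(\lambda T_k)^Ju\in V_k .
\]
It satisfies the discrete eigenvalue equation up to order $2p$.

\begin{lemma}\label{lem:aux}
The auxiliary sequence satisfies
\begin{equation}\label{eq:aux}
[y_k-u]_k\lesssim h_k^p,\qquad
\|y_k-P_ku\|_a\lesssim h_k^{p+1},\qquad
\|y_k-\lambda T_ky_k\|_a\lesssim h_k^{2p}.
\end{equation}
\end{lemma}

\begin{proof}
Put $e=P_ku-u=\lambda T_ku-u$. Then
\[
y_k-u=e+\sum_{i=1}^{J-1}(\lambda T_k)^ie,\qquad
\lambda T_ky_k-y_k=(\lambda T_k)^Je .
\]
Apply \eqref{eq:dual}, \eqref{eq:galerkin} and $\|T_ke\|_a\lesssim\|e\|_c$.
\end{proof}

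\begin{lemma}\label{lem:start}
The level $k_0$ and the constants in Step 1 of Algorithm \ref{alg:main} can be
fixed so that the following holds for all large $\ell$. There are eigenfunctions
$u_1,\dots,u_M$ for $\lambda_1,\dots,\lambda_M$ such that
\begin{equation}\label{eq:start}
|\widehat\lambda_i-\lambda_i|+\|u_i^\ell-y_\ell(u_i)\|_a\lesssim h_\ell^{2p},
\qquad b(u_i,u_j)=\delta_{ij}+\mathcal O(h_\ell^p).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Pi_k$ be the $a$-orthogonal projection onto $E_k$. By Lemma \ref{lem:BO}, we
can fix $k_0$ such that $\vartheta:=\lambda_{M,k_0}/\lambda_{M+1}<1$ and
$\|\Pi_kv\|_a\ge\frac12\|v\|_a$ for all $v\in E_{k_0}$ and $k\ge k_0$. For such $v$,
\[
\|\Pi_\ell T_\ell^sv\|_a\ge\tfrac12\lambda_{M,k_0}^{-s}\|v\|_a,\qquad
\|(I-\Pi_\ell)T_\ell^sv\|_a\le\lambda_{M+1}^{-s}\|v\|_a .
\]
Take $s=\mathcal O(\ell)$ with $\vartheta^s\le h_\ell^{2p}$. By (A3), the
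condition number of $D_\ell^{-1}A_\ell$ is $\mathcal O(h_\ell^{-2})$. For any fixed
$C'$, therefore, $\mathcal O(\ell/h_\ell)$ Chebyshev steps define a linear operator
$\widetilde T$ on $V_\ell$ with $\|\widetilde T-T_\ell\|_a\le2^{-C'\ell}$. Choose
$C'$ so large that $\|\widetilde T^s-T_\ell^s\|_a\le\lambda_{M+1}^{-s}$. Then
$Z=\widetilde T^sE_{k_0}$ has dimension $M$, and its $a$-orthogonal projection
$P_Z$ satisfies $\|P_Z-\Pi_\ell\|_a\lesssim h_\ell^{2p}$.

Weyl's inequality for $P_ZT_\ell P_Z$ and $\Pi_\ell T_\ell\Pi_\ell$, together with
Lemma \ref{lem:BO}, gives $|\widehat\lambda_i-\lambda_i|\lesssim h_\ell^{2p}$. The
Ritz equations say that
\[
u_i^\ell-\widehat\lambda_iT_\ell u_i^\ell
=-\widehat\lambda_i(I-P_Z)T_\ell P_Zu_i^\ell .
\]
Since $(I-\Pi_\ell)T_\ell\Pi_\ell=0$, we obtain
$\|u_i^\ell-\lambda_iT_\ell u_i^\ell\|_a\lesssim h_\ell^{2p}$.

Let $\Pi$ be the $a$-orthogonal projection onto the eigenspace of $\lambda_i$. Put
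$u_i=\Pi u_i^\ell$ and $e=u_i^\ell-y_\ell(u_i)$. By \eqref{eq:aux},
$\|e-\lambda_iT_\ell e\|_a\lesssim h_\ell^{2p}$. On the eigenspace we have
$|v|_p\lesssim h_\ell^p\|v\|_a$, so
\[
\|\Pi e\|_a=\|\Pi(u_i-y_\ell)\|_a\lesssim h_\ell^p[u_i-y_\ell]_\ell
\lesssim h_\ell^{2p}.
\]
The operator $T$ is compact and self-adjoint on $V$, and
$\|T-T_\ell\|_a\lesssim h_\ell$. Hence
\[
\|e\|_a\lesssim\|e-\lambda_iTe\|_a+\|\Pi e\|_a
\lesssim h_\ell^{2p}+h_\ell\|e\|_a .
\]
For large $\ell$ the last term is absorbed. It follows that
$\|u_i^\ell-u_i\|_a\lesssim h_\ell^p$, which gives the estimate for $b(u_i,u_j)$.
\end{proof}

We can now estimate the algebraic error of Algorithm \ref{alg:main}.

\begin{theorem}\label{thm:alg}
Let Assumption \ref{ass} hold, let $n$ be sufficiently large, and let $u_i$ be the
eigenfunctions of Lemma \ref{lem:start}. Then
\begin{equation}\label{eq:alg}
\|u_i^n-y_n(u_i)\|_a\lesssim\sum_{k=\ell}^n\frac{h_k^p}{m_k^p},\qquad
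\|u_i^n-y_n(u_i)\|_c\lesssim\sum_{k=\ell}^n\frac{h_k^{p+1}}{m_k^{p-1}} .
\end{equation}
\end{theorem}

\begin{proof}
Drop the index $i$ and put $e_k=u^k-y_k$. For $k>\ell$,
\begin{equation}\label{eq:rec}
e_k=W_k^Je_{k-1}+W_k^J(y_{k-1}-y_k)+(W_k^Jy_k-y_k).
\end{equation}
By \eqref{eq:aux}, $[y_{k-1}-y_k]_k\lesssim h_k^p$, so Lemma \ref{lem:W} bounds the
second term. For the third term, \eqref{eq:W} gives
\[
W_ky_k-y_k=(I-S_k)(\lambda T_ky_k-y_k)+(\widehat\lambda-\lambda)(I-S_k)T_ky_k .
\]
By \eqref{eq:stab}, \eqref{eq:aux} and \eqref{eq:start}, this is
$\mathcal O(h_k^{2p}+\varepsilon_kh_\ell^{2p})$ in both norms. The same holds for
$W_k^Jy_k-y_k=\sum_{j<J}W_k^j(W_ky_k-y_k)$. Thus \eqref{eq:rec} yields
\begin{align*}
\|e_k\|_a&\le(1+C\varepsilon_k)\|e_{k-1}\|_a
+C\big(h_k^pm_k^{-p}+h_k^{2p}+\varepsilon_kh_\ell^{2p}\big),\\
\|e_k\|_c&\le(1+C\varepsilon_k)\|e_{k-1}\|_c
+C\big(h_k^{p+1}m_k^{1-p}+h_k^{2p}+\varepsilon_kh_\ell^{2p}\big).
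\end{align*}
By \eqref{eq:mk}, $m_kh_k\le2\cdot2^{-(1+\zeta)(k-\ell)}$ and
$m_k^{-p}\le2^{-(n-k)}$. Hence $\sum_{k=\ell+1}^n\varepsilon_k\lesssim1$, and the
product of the factors $1+C\varepsilon_k$ is bounded. The initial error
$e_\ell$ is $\mathcal O(h_\ell^{2p})$ in both norms, by \eqref{eq:start}. The last
two terms of each recursion also sum to $\mathcal O(h_\ell^{2p})$. Since
$m_\ell h_\ell\le1$, the number $h_\ell^{2p}$ is at most the term $k=\ell$ of either
sum in \eqref{eq:alg}.
\end{proof}

The final error and the computational work are as follows.

\begin{theorem}\label{thm:main}
Let $p\ge1$ and let Assumption \ref{ass} hold, for example in the setting of Lemma
\ref{lem:graded}. Let $\lambda_M<\lambda_{M+1}$ and $1<\zeta<d$. For every
$\bar m\ge1$ there is $n_0$ such that, for $n\ge n_0$, Algorithm \ref{alg:main}
needs at most
\[
C\bar m\log(2\bar m)\,N_n
\]
operations. There are eigenfunctions $u_1,\dots,u_M$ for
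$\lambda_1,\dots,\lambda_M$, with $b(u_i,u_j)=\delta_{ij}+\mathcal O(h_\ell^p)$, such
that
\begin{align}
\|u_i-u_i^n\|_a&\le\inf_{v\in V_n}\|u_i-v\|_a+C(\bar m^{-p}+h_n)h_n^p
\lesssim h_n^p,\label{eq:energy}\\
|\lambda_i-\lambda_i^n|&\lesssim h_n^{2p}.\label{eq:eig}
\end{align}
If in addition $\zeta(p-1)>p+1$, then
\begin{equation}\label{eq:L2}
\|u_i-u_i^n\|_b\lesssim h_n^{p+1}.
\end{equation}
Such a $\zeta<d$ exists exactly when $p>(d+1)/(d-1)$.
\end{theorem}

\begin{proof}
By \eqref{eq:mk}, the two sums in \eqref{eq:alg} are at most
\[
\frac{h_n^p}{\bar m^p}\sum_{j\ge0}2^{-(\zeta-1)pj}
\qquad\text{and}\qquad
\frac{h_n^{p+1}}{\bar m^{p-1}}\sum_{j\ge0}2^{-(\zeta(p-1)-p-1)j}.
\]
Now \eqref{eq:aux} gives \eqref{eq:energy}, and \eqref{eq:rayleigh} gives
\eqref{eq:eig}. Estimate \eqref{eq:L2} follows because
$\|y_n-u_i\|_c\lesssim h_n[y_n-u_i]_n\lesssim h_n^{p+1}$.

By (A3), the assembly, the prolongations and Steps 2 and 3 cost at most
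\[
C\sum_{k\le n}m_k\log(2m_k)N_k
\lesssim\bar m\log(2\bar m)N_n\sum_{j\ge0}(1+j)2^{-(d-\zeta)j}.
\]
Since $h_\ell^{-1}\approx m_\ell$, Step 1 costs at most
\[
C\ell^2h_\ell^{-1}N_\ell\lesssim\bar m\,n^2\,2^{-(d-\zeta)(n-\ell)}N_n .
\]
This is $o(N_n)$, because $n-\ell=n/(1+\zeta)+\mathcal O(1)$ for fixed $\bar m$.
\end{proof}

The boundary value problem is simpler and needs only Lemma \ref{lem:smooth}.

\begin{corollary}\label{cor:bvp}
Let Assumption \ref{ass} hold, $1<\zeta<d$ and $u=Tf\in X^p$. Put $u^0=P_0u$ and
$u^k=\mathit{Smooth}(V_k,f,u^{k-1},m_k)$ for $k=1,\dots,n$. The work is
$\mathcal O(\bar m\log(2\bar m)N_n)$, and
\[
\|P_nu-u^n\|_a\lesssim\bar m^{-p}h_n^p\|u\|_{X^p}.
\]
If $\zeta(p-1)>p+1$, then also $\|u-u^n\|_b\lesssim h_n^{p+1}\|u\|_{X^p}$. Both
estimates hold with $S_k^0$ in place of $S_k$. The first also holds if the smoother
is replaced by $Jm_k$ conjugate gradient steps with the preconditioner $R_k$.
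\end{corollary}

\begin{proof}
The error $e_k=P_ku-u^k$ satisfies $e_k=S_k(e_{k-1}+P_ku-P_{k-1}u)$. By
\eqref{eq:galerkin}, $[P_ku-P_{k-1}u]_k\lesssim h_k^p\|u\|_{X^p}$. Apply Lemma
\ref{lem:smooth} and sum as above. Conjugate gradients minimize the energy error
over the Krylov space, so for them
$\|e_k\|_a\le\|e_{k-1}\|_a+\|S_k(P_ku-P_{k-1}u)\|_a$.
\end{proof}

\section{Lower bounds}

In this section $\Omega=(0,1)^d$, $\mathcal A=I$, the meshes are quasi-uniform and
$c=b$, so Corollary \ref{cor:bvp} applies for every $p$. We consider cascades
$u^0=P_0u,\,u^1,\dots,u^n$ for the boundary value problem with solution
$u\in C_0^\infty(\Omega)$. Now $m_j\ge1$ denotes the number of steps on level $j$.
It may depend on $n$, but not on $u$. Put
\[
\mathcal W=\sum_{j=1}^nm_jN_j,\qquad\rho_k=\sum_{j=k}^nm_jh_j .
\]
Interchanging the order of summation gives
\begin{equation}\label{eq:work}
\mathcal W\gtrsim\sum_{k=1}^nh_k^{-d-1}\rho_k .
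\end{equation}

Both proofs use data that the coarse levels do not see. Let $\mathcal P_j$ denote
the polynomials of degree at most $j$, and let $K\in\mathcal T_{k-1}$. Integration
by parts shows that
\begin{equation}\label{eq:hidden}
g\in H_0^1(K),\quad\int_Kg\,Q\,dx=0\ \ \forall Q\in\mathcal P_{p-2}
\qquad\Longrightarrow\qquad P_{k-1}g=0 .
\end{equation}
If $u$ is a sum of such functions, the residuals on the levels $j<k$ vanish, and
$u^{k-1}=0$.

\subsection{Diagonal smoothers}

Let $d=2$ and $p\ge3$. Let $\mathcal T_j$ consist of squares of side $h_j$, cut by
parallel diagonals, with equidistant Lagrange nodes. Let $D=\operatorname{diag}(D_z)$
be positive, where $D_z$ depends only on $z/h_j$ modulo $\mathbb Z^2$. The identity
and the diagonal of $A_j$ are examples. We assume that the smoother is a Krylov
method,
\begin{equation}\label{eq:krylov}
u^j-u^{j-1}\in\operatorname{span}
\big\{(D^{-1}A_j)^iD^{-1}(F-A_ju^{j-1}):\ 0\le i<m_j\big\},
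\end{equation}
and that for some $\alpha>0$ the errors $e_j=P_ju-u^j$ satisfy
\begin{equation}\label{eq:classical}
\|e_j\|_a\le\|e_{j-1}\|_a+\frac{C}{m_j^\alpha h_j}\|P_ju-P_{j-1}u\|_b .
\end{equation}
This is the basic estimate of the standard theory \cite{BD,Sh}. It holds for the
Richardson and damped Jacobi iterations with $\alpha=1/2$, and for conjugate
gradients with $\alpha=1$.

\begin{theorem}\label{thm:diag}
Let \eqref{eq:krylov} and \eqref{eq:classical} hold with $m_j\ge n-j+1$. Assume
that $D_z$ is not proportional to $\int_\Omega\varphi_z\,dx$ on the nodes that are
not vertices. If
\[
\|u-u^n\|_a\le C_0h_n^p\|u\|_{H^{p+1}},\qquad\forall u\in C_0^\infty(\Omega),
\]
with $C_0$ independent of $n$, then $\mathcal W\gtrsim N_n^{3p/(2p+2)}$ for large
$n$. The assumption on $D$ holds for $D=I$ and every $p\ge3$, and for every $D$ if
$p=4$.
\end{theorem}

\begin{proof}
Scale $D$ so that its entries sum to $1$ over a half-open grid square, and put
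$b_j(v,w)=h_j^2\sum_zD_zv(z)w(z)$.

\emph{Step 1: a local function.} Let $K$ be a triangle with legs of length $2$,
divided into four children. Let $\mathcal B$ be the space of continuous piecewise
$\mathcal P_p$ functions that vanish on $\partial K$. We claim that some
$w\in\mathcal B$ is $L^2$-orthogonal to $\mathcal P_{p-2}$ and satisfies
$\sum_zD_zw(z)=1$.

If not, there is $Q\in\mathcal P_{p-2}$ with $D_z=\int_KQ\varphi_z\,dx$ for all
interior nodes $z$ of $K$. Two of the corner children are translates of the third,
$K_0$, by independent lattice vectors $t_1,t_2$. By periodicity of $D$, the
polynomial $Q(\cdot+t_i)-Q\in\mathcal P_{p-3}$ is orthogonal to every $\varphi_z$ with
$z$ interior to $K_0$. These functions span the cubic bubble of $K_0$ times
$\mathcal P_{p-3}$. Hence $Q(\cdot+t_i)=Q$ for $i=1,2$, and $Q$ is constant. Every
class of non-vertex nodes occurs in the interior of $K$, so this contradicts the
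assumption on $D$.

\emph{Step 2: the data.} Given $\epsilon>0$, choose $g\in C_0^\infty(K)$ orthogonal
to $\mathcal P_{p-2}$ with $\|g-w\|_{H^1(K)}\le\epsilon$. For a large level $k$ put
\[
u(x)=h_k^{p+1}\sum_\xi g\Big(\frac{x-\xi}{h_k}\Big),
\]
where $\xi+h_kK$ runs through the elements of $\mathcal T_{k-1}$ of this form in
$[3/8,5/8]^2$. Define $w_k\in V_k$ from $w$ in the same way. By \eqref{eq:hidden},
$P_{k-1}u=P_{k-1}w_k=0$, and by scaling $\|u-w_k\|_a\lesssim\epsilon h_k^p$.

Fix $\chi\in V_2$ with $\chi=1$ on $[1/4,3/4]^2$. Then
$b_k(w_k,\chi)\gtrsim h_k^{p+1}$. Put $d_j=P_ju-P_{j-1}u$. The function
$(P_j-P_{j-1})(u-w_k)$ equals $d_k-w_k$ for $j=k$, and $d_j$ for $j>k$. By duality,
its $L^2$ norm is $\mathcal O(\epsilon h_jh_k^p)$. So we can fix $\epsilon$,
independently of $k$ and $n$, such that
\begin{equation}\label{eq:mean}
\sum_{j=k}^nb_j(d_j,\chi)\ge c_0h_k^{p+1},\qquad c_0>0 .
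\end{equation}
With $\epsilon$ fixed, $\|u\|_{H^{p+1}}\lesssim1$ and $\|d_j\|_b\lesssim h_j^{p+1}$.

\emph{Step 3: a conservation law.} Suppose that $\rho_k<1/24$. Each step on level
$j$ enlarges supports by at most $3h_j$. Hence all iterates, and all Krylov vectors
$v_0,v_1,\dots$ in \eqref{eq:krylov}, are supported where $\chi=1$. Consequently
\[
b_j(v_0,\chi)=h_j^2a(u-u^{j-1},\chi)=0,\qquad
b_j(v_i,\chi)=h_j^2a(v_{i-1},\chi)=0 .
\]
Thus $b_j(u^j-u^{j-1},\chi)=0$, which means $b_j(e_j-e_{j-1},\chi)=b_j(d_j,\chi)$.

The rule $b_j$ integrates constants exactly on each grid square. By an inverse
estimate, $|b_j(v,\chi)-b(v,\chi)|\lesssim h_j\|v\|_a$ for $v\in V_j$. Since
$e_{k-1}=0$, estimate \eqref{eq:classical} gives
\[
\|e_j\|_a\lesssim\theta h_k^p,\qquad
\theta=\sum_{i=k}^n(n-i+1)^{-\alpha}2^{-p(i-k)},
\]
and $\theta\to0$ as $n-k\to\infty$. Summing over $j$ and using \eqref{eq:mean}, we get
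$b(e_n,\chi)\ge(c_0-C\theta)h_k^{p+1}$. For large $n-k$, therefore,
\begin{equation}\label{eq:lower}
\|u-u^n\|_a\ge\|e_n\|_a\gtrsim h_k^{p+1}.
\end{equation}
Let $k$ be the last level with $h_k^{p+1}\ge C_1h_n^p$. If $C_1$ is large,
\eqref{eq:lower} contradicts the assumed error bound for all large $n$. Hence
$\rho_k\ge1/24$, and \eqref{eq:work} gives
$\mathcal W\gtrsim h_k^{-3}\approx N_n^{3p/(2p+2)}$.

\emph{Step 4: the assumption on $D$.} Let $\beta_1,\beta_2,\beta_3$ be barycentric
coordinates on a triangle. Suppose that the assumption fails for $D=I$. Then the
rule with weight $1$ at interior nodes and $1/2$ at edge nodes is a multiple of the
integral, on all polynomials in $\mathcal P_p$ that vanish at the vertices. For
$\beta_1\beta_2\beta_3$ and $\beta_1\beta_2$ this rule gives
\[
\frac{(p^2-1)(p^2-4)}{120p^2}\qquad\text{and}\qquad\frac{p^2-1}{24}.
\]
Their ratio is $(p^2-4)/(5p^2)$, whereas the ratio of the integrals is $1/5$. This
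is a contradiction. For $p=4$, the basis function
$4\beta_1\beta_2(4\beta_1-1)(4\beta_2-1)$ of an edge midpoint has mean $-1/45$, and
that of an interior node has mean $8/45$. No positive $D$ is proportional to these.
\end{proof}

\subsection{The threshold in the $L^2$ norm}

Now let $d=2,3$ and $p\ge1$. We allow exact mass matrix solves at no cost, and
consider
\begin{equation}\label{eq:poly}
u^j-P_ju=q^{(j)}(B_j)(u^{j-1}-P_ju).
\end{equation}
Here $q^{(j)}$ is any polynomial of degree at most $m_j$ with $q^{(j)}(0)=1$ and
$|q^{(j)}|\le1$ on $[0,1]$.

\begin{theorem}\label{thm:L2}
Suppose that a cascade of the form \eqref{eq:poly} satisfies
\begin{equation}\label{eq:L2opt}
\|u-u^n\|_b\le C_0h_n^{p+1}\|u\|_{H^{p+1}},\qquad\forall u\in C_0^\infty(\Omega),
\end{equation}
with $C_0$ independent of $n$. Then, for large $n$,
\[
\mathcal W\gtrsim N_n^{\frac{(d+1)(p+1)}{2pd}},\qquad\text{and}\qquad
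\mathcal W\gtrsim N_n\log N_n\ \ \text{if }p=\frac{d+1}{d-1}.
\]
Consequently, \eqref{eq:L2opt} is attainable in this class with
$\mathcal W=\mathcal O(N_n)$ if and only if $p>(d+1)/(d-1)$.
\end{theorem}

\begin{proof}
Let $\epsilon>0$ be small, and let $k\ge1$ be a level with
$\rho_k\le c_1:=\epsilon/(\pi\sqrt d)$. There is an integer $i\ge1$ such that
$\omega=i\pi\sqrt d$ satisfies $\epsilon/2\le\omega\rho_k\le\epsilon$. Put
\[
\psi(x)=2^{d/2}\prod_{l=1}^d\sin(i\pi x_l),\qquad\gamma=h_k^{2p}\omega^{p-1}.
\]
Then $-\Delta\psi=\omega^2\psi$, $\|\psi\|_b=1$ and $\omega h_k\le\epsilon$. Until
$\epsilon$ is fixed, the constants below do not depend on it.

In each $K\in\mathcal T_{k-1}$ place a copy $g_K\in C_0^\infty(K)$ of a fixed
nonnegative bump function, scaled to a width proportional to $h_k$. Put
\[
u=h_k^{2p}\sum_K\pm\,\partial_1^{p-1}g_K .
\]
Then $\|u\|_{H^{p+1}}\lesssim1$, and $u^{k-1}=P_{k-1}u=0$ by \eqref{eq:hidden}.
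Integrating by parts and choosing the signs, we get
\begin{equation}\label{eq:signal}
b(u,\psi)=h_k^{2p}\sum_K\Big|\int_Kg_K\,\partial_1^{p-1}\psi\,dx\Big|
\gtrsim h_k^{2p}\big(\|\partial_1^{p-1}\psi\|_{L^1}-Ch_k\omega^p\big)\gtrsim\gamma .
\end{equation}

We show that the cascade misses this component. For $j\ge k$ put
$t_j=\tau h_j^2\omega^2$, so that $m_j^2t_j\le\tau\epsilon^2\le1$. The function
$(B_j-t_j)P_j\psi$ is $t_j$ times the $L^2$ projection of $\psi-P_j\psi$ onto $V_j$,
and $\|\psi-P_j\psi\|_b\lesssim(\omega h_j)^{p+1}$. By Markov's inequality, $q^{(j)}$
has Lipschitz constant at most $2m_j^2$ on $[0,1]$. The spectral theorem now gives
\begin{equation}\label{eq:mode}
\big|b(q^{(j)}(B_j)v,\psi)-q^{(j)}(t_j)\,b(v,\psi)\big|
\lesssim(\omega h_j)^{p+1}\|v\|_b,\qquad v\in V_j .
\end{equation}
Put $v_j=u^{j-1}-P_ju$ and $d_j=P_ju-P_{j-1}u$. Then $v_k=-d_k$ and
$v_{j+1}=q^{(j)}(B_j)v_j-d_{j+1}$. We have $\|d_j\|_b\lesssim h_j^{p+1}$ and
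\[
|b(d_j,\psi)|=\omega^{-2}|a(d_j,\psi-P_{j-1}\psi)|\lesssim h_j^{2p}\omega^{p-1}.
\]
Hence $\|v_j\|_b\lesssim h_k^{p+1}$, and \eqref{eq:mode} gives
$|b(v_j,\psi)|\lesssim\gamma$ for all $j\ge k$. Since
$u^j-u^{j-1}=(q^{(j)}(B_j)-I)v_j$, it follows that
\[
|b(u^n,\psi)|\lesssim\sum_{j=k}^n\big(m_j^2t_j\gamma+(\omega h_j)^{p+1}h_k^{p+1}\big)
\lesssim\omega^2\rho_k^2\gamma\le\epsilon^2\gamma .
\]
Fix $\epsilon$ so small that, by \eqref{eq:signal}, $\|u-u^n\|_b\gtrsim\gamma$. In
view of \eqref{eq:L2opt}, every level $k\ge1$ satisfies
\begin{equation}\label{eq:alt}
\rho_k>c_1\qquad\text{or}\qquad\rho_k^{p-1}\gtrsim h_k^{2p}h_n^{-p-1}.
\end{equation}

Let $k_*$ be the last level with $h_{k_*}^{2p}\ge C_1h_n^{p+1}$. If $C_1$ is large,
\eqref{eq:alt} forces $\rho_{k_*}>c_1$. Then \eqref{eq:work} gives
$\mathcal W\gtrsim h_{k_*}^{-d-1}$, which is the first bound. Its exponent exceeds
$1$ exactly when $p<(d+1)/(d-1)$.

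If $p=(d+1)/(d-1)$, then $2p/(p-1)=d+1$ and $(p+1)/(p-1)=d$. For $k_*\le k\le n$,
both cases of \eqref{eq:alt} give $\rho_k\gtrsim h_k^{d+1}h_n^{-d}$. Each of these
levels contributes a fixed multiple of $N_n$ to \eqref{eq:work}, and
$n-k_*\gtrsim n$. This proves the second bound.

For $p>(d+1)/(d-1)$, Corollary \ref{cor:bvp} with $S_k^0$ gives \eqref{eq:L2opt} in
linear work.
\end{proof}

\section{Concluding remarks}

Coarse grid corrections are not needed to reach high order in linear work. With a
weighted mass matrix in the smoother and $\lceil p/2\rceil$ correction steps per
level, the growth rate of the iteration numbers used for linear elements serves
every degree, also at re-entrant corners and for multiple eigenvalues.

Several questions remain. The constants are not uniform in $p$ or $M$, and no
numerical experiments are reported. On polyhedra that require $\mu\le1/3$, the work
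is linear in $N_n$, but the shape-regular meshes \eqref{eq:grading} have more than
$\mathcal O(h_n^{-3})$ elements. Anisotropic meshes, discontinuous coefficients and
Neumann corners are not covered. Finally, the lower bounds concern worst-case data
for boundary value problems, and a particular eigenfunction may behave better.

\begin{thebibliography}{99}

\bibitem{BO} I. Babu\v ska and J. Osborn, Eigenvalue problems, in: Handbook of
Numerical Analysis, Vol. II, North-Holland, 1991, 641--787.

\bibitem{BMNZ} C. Bacuta, A. L. Mazzucato, V. Nistor and L. Zikatanov, Interface and
mixed boundary value problems on $n$-dimensional polyhedral domains, Doc. Math. 15
(2010), 687--745.

\bibitem{BNZ} C. Bacuta, V. Nistor and L. Zikatanov, Improving the rate of
convergence of `high order finite elements' on polygons and domains with cusps,
Numer. Math. 100 (2005), 165--184.

\bibitem{BD} F. A. Bornemann and P. Deuflhard, The cascadic multigrid method for
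elliptic problems, Numer. Math. 75 (1996), 135--152.

\bibitem{BK} F. A. Bornemann and R. Krause, Classical and cascadic multigrid -- a
methodical comparison, Preprint SC 96-25, Konrad-Zuse-Zentrum Berlin, 1996.

\bibitem{BS} J. H. Bramble and A. H. Schatz, Higher order local accuracy by averaging
in the finite element method, Math. Comp. 31 (1977), 94--111.

\bibitem{HX} X. Han and H. Xie, A cascadic multigrid method for eigenvalue problem,
arXiv:1409.2923, 2014.

\bibitem{Ko} V. A. Kondrat'ev, Boundary value problems for elliptic equations in
domains with conical or angular points, Trans. Moscow Math. Soc. 16 (1967),
227--313.

\bibitem{LX} Q. Lin and H. Xie, A multi-level correction scheme for eigenvalue
problems, Math. Comp. 84 (2015), 71--88.

\bibitem{Sh} V. V. Shaidurov, Some estimates of the rate of convergence for the
cascadic conjugate-gradient method, Comput. Math. Appl. 31 (1996), 161--171.

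\bibitem{ST} V. Shaidurov and L. Tobiska, The convergence of the cascadic
conjugate-gradient method applied to elliptic problems in domains with re-entrant
corners, Math. Comp. 69 (2000), 501--520.

\bibitem{SX} Z. Shi and X. Xu, Cascadic multigrid method for elliptic problems,
East-West J. Numer. Math. 7 (1999), 199--209.

\bibitem{SXH} Z. Shi, X. Xu and Y. Huang, Economical cascadic multigrid method
(ECMG), Sci. China Ser. A 50 (2007), 1765--1780.

\bibitem{Sl} I. H. Sloan, Iterated Galerkin method for eigenvalue problems, SIAM J.
Numer. Anal. 13 (1976), 753--760.

\bibitem{St} R. Stevenson, Nonconforming finite elements and the cascadic multi-grid
method, Numer. Math. 91 (2002), 351--387.

\bibitem{Th} V. Thom\'ee, Galerkin Finite Element Methods for Parabolic Problems,
2nd ed., Springer, 2006.

\bibitem{UHXZ} J. C. Urschel, X. Hu, J. Xu and L. T. Zikatanov, A cascadic multigrid
algorithm for computing the Fiedler vector of graph Laplacians, arXiv:1412.0565,
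2014.

\bibitem{Wa} A. J. Wathen, Realistic eigenvalue bounds for the Galerkin mass matrix,
IMA J. Numer. Anal. 7 (1987),449--457.

\bibitem{XZ} J. Xu and A. Zhou, A two-grid discretization scheme for eigenvalue
problems, Math. Comp. 70 (2001), 17--25.

\end{thebibliography}

\end{document}
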